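\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ft}{f(\cdot\,|\,\theta)}

\title[Uniform continuity of posteriors with small evidence]
{On uniform continuity of posterior distributions when the evidence is small}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62F15, 46E35}
\keywords{Bayesian well-posedness, evidence, Hellinger distance,
Lusin property, modulus of smoothness}

\begin{document}

\begin{abstract}
For dominated models on $\R^d$ of given Besov smoothness, we find the optimal
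order of the H\"older constant of the posterior as a function of the data. In
particular, three integrable derivatives make the posterior Lipschitz in
Hellinger distance outside a set of probability $\eps$, with a constant of
order $\sqrt d\,\eps^{-1/3}$ and no lower bound on the evidence. The factor
$\sqrt d$ is sharp, and no further smoothness improves the exponent $1/3$
uniformly in the prior.
\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

A Bayesian inference is \emph{well posed} when nearby observations produce
nearby posteriors. Bayes' formula divides by the \emph{evidence}, that is, by
the marginal density of the data. Quantitative forms of well-posedness
therefore deteriorate where the evidence is small. This paper determines how
large the deterioration can be for a likelihood of given smoothness.

Local Lipschitz estimates for inverse problems go back to Stuart \cite{St},
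and were extended in \cite{Sp,GHHH}; see \cite{La} for qualitative results.
Our starting point is the theorem of Dolera and Mainini \cite{DM1} on general
dominated models, recalled below. Its constant is inversely proportional to
the evidence, and so are those in the total variation bounds of Sprungk
\cite[Theorem 8]{Sp} and of Cvetkovi\'c and Lie \cite[Proposition 3.5]{CL}. In
\cite[Theorem 2.1]{DM2}, Dolera and Mainini obtain global Lipschitz continuity
from a uniform bound on the gradient of the normalized posterior density. The
division by the evidence is then part of the hypothesis to be checked. Our
smoothness hypotheses concern the unnormalized likelihood.

We work with the following objects:
\begin{itemize}
\item a metric space $(\X,\ud_\X)$ with a $\sigma$-finite Borel measure
$\lambda$;
\item a Polish space $\Theta$ with a prior probability measure $\pi$;
\item a jointly measurable $f:\X\times\Theta\to[0,\infty)$ such that each
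$\ft$ is a probability density with respect to $\lambda$.
\end{itemize}
The evidence is $\rho(x):=\int f(x\,|\,\theta)\,\pi(\ud\theta)$, and the data
have law $P:=\rho\lambda$. On $\X_+:=\{0<\rho<\infty\}$, which has
$P$-measure one, the posterior is $\pi_x:=f(x\,|\,\cdot)\,\pi/\rho(x)$. A
\emph{modulus} is a continuous, strictly increasing $w$ on $[0,\infty)$ with
$w(0)=0$. For $K\subseteq\X_+$, put
\[
R(K):=\inf_K\rho,\qquad
A_w(K):=\int_\Theta\ \sup_{x\ne y\in K}
\frac{|f(x\,|\,\theta)-f(y\,|\,\theta)|}{w(\ud_\X(x,y))}\,\pi(\ud\theta).
\]
If $R(K)>0$ and $A_w(K)<\infty$, then \cite[Theorem 2.1]{DM1} states that
\begin{equation}\label{eq:DM}
\ud_{TV}(\pi_x,\pi_y)\le\frac{A_w(K)}{R(K)}\,w(\ud_\X(x,y))
\qquad\forall\,x,y\in K .
\end{equation}

To describe our result, let $\X=\R^d$, $1\le p\le\infty$, $0<\alpha\le1$ and
$\alpha<s\le3$. Suppose that the third differences of $\ft$ with step $h$ have
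$L^p$ norm at most $A|h|^s$, on average over the prior. We prove that
\begin{equation}\label{eq:intro}
\ud_{TV}(\pi_x,\pi_y)\le C_{s,p,\alpha}\Big(1+\frac dp\Big)^{\alpha/2}
\Big(\frac{A}{\eps^{1/p}R(K)^{1-1/p}}\Big)^{\alpha/s}|x-y|^\alpha
\qquad\forall\,x,y\in K_\eps ,
\end{equation}
for some $K_\eps\subseteq K$ with $P(K\setminus K_\eps)\le\eps$. This holds
for all models if and only if $s<2+1/p$ or $(p,s)=(1,3)$, and it is sharp in
$d$, $A$, $\eps$ and $R(K)$ simultaneously. If $s>2\alpha$, it also holds in
the stronger Hellinger distance. Theorem \ref{thm:main} covers general moduli.

For $p=\infty$ nothing is removed from $K$, and smoothness turns the factor
$R(K)^{-1}$ of \eqref{eq:DM} into $R(K)^{-\alpha/s}$. For $p=1$ the evidence
disappears, so we may take $K=\X_+$; the likelihood may vanish and, for small
$s$, be discontinuous or unbounded. For example, consider a smooth model
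supported in the unit cube. Applied to $\{\rho\ge\eps\}$, \eqref{eq:DM} gives a
Lipschitz constant $O(\eps^{-1})$ outside a set of probability $\eps$, whereas
\eqref{eq:intro} gives the optimal $O(\eps^{-1/3})$. The applications in
Section \ref{sect:ex} include bounds for inverse problems that hold for every
prior, and a bound for $n$ exchangeable observations that is linear in $n$.

The proof borrows several ideas. That nonnegativity constrains derivatives is
the principle behind Glaeser's inequality \cite{Gl}, which is the mechanism of
the case $p=\infty$. Developments of it include \cite{LV,GG,RS} and Bobkov's
Sobolev bounds for the Fisher information \cite{Bo}. We use Marchaud-type
telescoping, and $p$-variation as in the theory of superposition operators
\cite{BLS}. Two-point inequalities for Sobolev functions are classical
\cite{Ha}, and heat kernel averages are used to obtain dimension-free ones in
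\cite{ABT}. The main additional step is Lemma \ref{lem:key}, a one-sided
inequality in a form that can be integrated against an arbitrary prior.

\section{Continuous dependence on data}\label{sect:main}

Throughout, $p\in[1,\infty]$, $q\in\{1,2\}$, $\eps>0$, and $K\subseteq\X_+$ is
a nonempty Borel set. The norm of $L^p(\lambda)$ is $\|\cdot\|_p$, and
$\|\cdot\|_\infty$ is the supremum over all points. The letter $C$ denotes an
absolute constant; any dependence on parameters is shown by subscripts. Set
\[
\tau:=\eps^{1/p}R(K)^{1-1/p},
\]
meaning $\tau=\eps$ if $p=1$ and $\tau=R(K)$ if $p=\infty$. We always assume
$\tau>0$, which is no restriction when $p=1$. A Borel set $K_\eps\subseteq K$
is \emph{admissible} if $P(K\setminus K_\eps)\le\eps$ and, in the case
$p=\infty$, $K_\eps=K$.

Let $U(x):=f(x\,|\,\cdot)^{1/q}$, and write $\|\cdot\|$ for the norm of
$L^q(\pi)$, so that $\|U(x)\|=\rho(x)^{1/q}$. Define
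\[
\ud_q(\pi_x,\pi_y):=\Big\|\frac{U(x)}{\|U(x)\|}-\frac{U(y)}{\|U(y)\|}\Big\|.
\]
Then $\ud_1=2\,\ud_{TV}$, and $\ud_2\ge\ud_{TV}$ is the Hellinger distance. We
begin with an elementary extension of \eqref{eq:DM}, valid on any metric space.

\begin{proposition}\label{prop:metric}
Let $M>0$, and let $E:K\to[0,\infty]$ be Borel with $\|E\|_p\le M$. Then
$K_\eps:=\{x\in K:\tau E(x)\le M\rho(x)\}$ is admissible. If $x,y\in K_\eps$
and $a,t\ge0$ satisfy
\begin{equation}\label{eq:twopoint}
\|U(x)-U(y)\|\le t\big[(a\rho(x)+E(x))^{1/q}+(a\rho(y)+E(y))^{1/q}\big],
\end{equation}
then $\ud_q(\pi_x,\pi_y)\le4t\,(a+M/\tau)^{1/q}$.
\end{proposition}

\begin{proof}
If $p=\infty$, clearly $K_\eps=K$. Otherwise
\[
P(K\setminus K_\eps)\le\int_K\Big(\frac{\tau E}{M\rho}\Big)^p\rho\,\ud\lambda
\le\tau^pR(K)^{1-p}=\eps .
\]
For nonzero vectors $u,v$ of a normed space, the triangle inequality gives
$\big\|\frac u{\|u\|}-\frac v{\|v\|}\big\|\le2\|u-v\|/\max(\|u\|,\|v\|)$. On
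$K_\eps$, the right side of \eqref{eq:twopoint} is at most
$2t(a+M/\tau)^{1/q}\max(\|U(x)\|,\|U(y)\|)$.
\end{proof}

\begin{remark}
The choices $q=1$, $p=\infty$, $a=0$, $E\equiv M=A_w(K)/2$ and
$t=w(\ud_\X(x,y))$ give exactly \eqref{eq:DM}; here $K$ need not be
measurable. Under its own hypotheses, \eqref{eq:DM} cannot be improved even by
a constant factor. Indeed, take $\Theta=\{0,1\}$ and $K=\{x,y\}$, with joint
densities $(R,0)$ at $x$ and $(R,\delta)$ at $y$. The two sides of
\eqref{eq:DM} are then $\delta/(R+\delta)$ and $\delta/R$. A gain must
therefore use more information on the model, or remove part of $K$.
\end{remark}

From now on $\X=\R^d$ and $\lambda$ is Lebesgue measure. When $p=\infty$, we
assume that each $\ft$ is bounded and continuous. With
$\Delta_hg:=g(\cdot+h)-g$, put
\[
\omega_p(t):=\sup_{|h|\le t}\int_\Theta\|\Delta_h^3\ft\|_p\,\pi(\ud\theta),
\qquad \kappa:=\sqrt{1+d/p}.
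\]

\begin{theorem}\label{thm:main}
Let $w$ be a modulus such that $w(t)/t$ is nonincreasing, and let
\[
\Psi(r):=\sum_{j\ge0}\Big(\frac{w(r)}{w(2^{-j}r)}\Big)^q\omega_p(2^{-j}r)
+\sum_{j\ge1}2^{-j(2+1/p)}\omega_p(2^jr),
\]
where the second sum is omitted if $p=1$. If $r>0$ satisfies $\Psi(r)\le\tau$,
then there is an admissible set $K_\eps$ such that, with an absolute
constant $C$,
\begin{equation}\label{eq:main}
\ud_q(\pi_x,\pi_y)\le C\,\frac{w(\kappa|x-y|)}{w(r)}
\qquad\forall\,x,y\in K_\eps .
\end{equation}
\end{theorem}

The proof requires two lemmas on a Borel function $g:\R^d\to[0,\infty)$. Both
involve
\[
N_hg(x):=\big(g(x+h)+g(x-h)-6g(x)\big)_+ .
\]

\begin{lemma}\label{lem:key}
Let $g\ge0$ be integrable, and bounded if $p=\infty$. Then
\[
\|N_hg\|_1\le4\|\Delta_h^3g\|_1,\qquad
\|N_hg\|_p\le C\sum_{j\ge0}2^{-j(2+1/p)}\|\Delta^3_{2^jh}g\|_p .
\]
\end{lemma}

\begin{proof}
Let $h\ne0$. For fixed $x$, put $a_n:=g(x+nh)$ and
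$b_n:=a_{n+1}-2a_n+a_{n-1}$, so that $N_hg(x+nh)=(b_n-4a_n)_+$. The translates
of $\Sigma:=\{x:0\le x\cdot h<|h|^2\}$ by $h\mathbb Z$ tile $\R^d$, and $a$ is
summable for a.e.\ $x\in\Sigma$. By Minkowski's inequality in $L^p(\Sigma)$,
it suffices to prove the corresponding $\ell^p$ inequalities for sequences
$a\ge0$ that are summable if $p<\infty$, and bounded if $p=\infty$.

\emph{Step 1: a decomposition of $b$.} Let $(Sa)_n:=a_{n+1}$ and define
\[
S_j:=S^{2^j},\qquad T_j:=\tfrac12(1+S_j),\qquad
Q_j:=2^{-j}(1+S+\dots+S^{2^j-1}).
\]
These are commuting contractions of $\ell^p$, with $Q_j(S-1)=2^{-j}(S_j-1)$
and $Q_{j+1}=Q_jT_j$. Since $b=S^{-1}(S-1)^2a$, we have
$Q_j^3b=4^{-j}Q_jS^{-1}(S_j-1)^2a$, which tends to zero uniformly. Hence
$b=\sum_{j\ge0}(1-T_j^3)Q_j^3b$. As
$1-T_j^3=-\frac12(1+T_j+T_j^2)(S_j-1)$, this reads
\begin{equation}\label{eq:dec}
b=\sum_{j\ge0}4^{-j}Q_jz^{(j)},\qquad
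\|z^{(j)}\|_{\ell^p}\le\tfrac32\|(S_j-1)^3a\|_{\ell^p}.
\end{equation}
This settles $p=\infty$, because $(b-4a)_+\le|b|$.

\emph{Step 2: use of nonnegativity.} Let $p<\infty$. Denote by $V_p(b)$ the
supremum of $(\sum_i|b_{n_{i+1}}-b_{n_i}|^p)^{1/p}$ over finite increasing
sequences of indices. We claim that
\begin{equation}\label{eq:pvar}
\|(b-4a)_+\|_{\ell^p}\le4V_p(b).
\end{equation}
First, for any indices with $m\ge n+2$,
\begin{equation}\label{eq:convex}
\beta:=\min_{n<k<m}b_k\le2\max(a_n,a_m).
\end{equation}
Indeed, suppose $\beta>0$. The sequence $k\mapsto a_k+\frac\beta2(k-n)(m-k)$
is convex on $[n,m]$, so it is at most $\max(a_n,a_m)$ there. Its value at
$k=n+1$ is at least $\beta/2$, which gives \eqref{eq:convex}.

Call $n$ \emph{bad} if $b_n>4a_n$. For a bad $n$, let $m$ be the next bad
index of the same parity and set $I_n:=[n,m]$. If there is no such $m$, set
$I_n:=[n,\infty)$. In both cases, two values of $b$ on $I_n$ differ by at
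least $b_n/2$. In the first case, this is because \eqref{eq:convex} provides
$k\in I_n$ with $b_k<\frac12\max(b_n,b_m)$. In the second, it is because
$b_k\to0$. Intervals $I_n$ with $n$ of the same parity share at most
endpoints. Thus $\sum_{n\text{ bad}}(b_n/2)^p\le2V_p(b)^p$, and
\eqref{eq:pvar} follows. Since $V_1(b)=\|(S-1)^3a\|_{\ell^1}$, the first
inequality of the lemma is proved.

\emph{Step 3: the $p$-variation of an average.} The function
$\phi(t):=t|t|^{p-1}$ satisfies
\[
2^{1-p}|t-t'|^p\le|\phi(t)-\phi(t')|\le p\,(|t|^{p-1}+|t'|^{p-1})\,|t-t'|.
\]
For $y:=Q_jz$, H\"older's inequality therefore gives
\[
V_p(y)^p\le2^{p-1}\sum_n|\phi(y_{n+1})-\phi(y_n)|
\le2^pp\,\|y\|_{\ell^p}^{p-1}\|(S-1)y\|_{\ell^p}
\le2^{p+1}p\,2^{-j}\|z\|_{\ell^p}^p .
\]
So $V_p(Q_jz)\le C2^{-j/p}\|z\|_{\ell^p}$. Finally, $V_p$ is subadditive and
lower semicontinuous under pointwise convergence. Inserting \eqref{eq:dec} in
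\eqref{eq:pvar} yields the second inequality.
\end{proof}

\begin{lemma}\label{lem:scales}
Let $\gamma_0=1$ and $\gamma_{j-1}/2\le\gamma_j\le\gamma_{j-1}$ for $j\ge1$.
For $x,h\in\R^d$, put $h_j:=2^{-j}h$ and
\[
e_j:=|\Delta_{h_j}^3g(x-h_j)|+|\Delta_{h_j}^3g(x-2h_j)|,\qquad
G_hg(x):=N_hg(x)+\sum_{j\ge1}\gamma_j^{-q}e_j .
\]
Then, for every $j\ge0$,
\[
|g(x+h_j)^{1/q}-g(x)^{1/q}|\le4\gamma_j\big(5g(x)+G_hg(x)\big)^{1/q}.
\]
\end{lemma}

\begin{proof}
Write $g_0:=g(x)$, $N:=N_hg(x)$ and $W:=5g_0+G_hg(x)$. We may assume
$W<\infty$. Let
\[
u_j:=\tfrac12\big(g(x+h_j)-g(x-h_j)\big),\qquad
c_j:=g(x+h_j)-2g_0+g(x-h_j),
\]
so that $g(x\pm h_j)=g_0\pm u_j+c_j/2$. Nonnegativity gives
$|u_j|\le g_0+c_j/2$. Also $-2g_0\le c_0\le4g_0+N$, whence $|c_0|\le4g_0+N$
and $|u_0|\le3g_0+N/2$. Expanding the differences shows that $2u_{j-1}-4u_j$
and $c_{j-1}-4c_j$ are, respectively, the sum and the difference of
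$\Delta_{h_j}^3g(x-h_j)$ and $\Delta_{h_j}^3g(x-2h_j)$. Hence
\begin{equation}\label{eq:rec}
|u_j|\le\tfrac12|u_{j-1}|+\tfrac14e_j,\qquad
|c_j|\le\tfrac14|c_{j-1}|+\tfrac14e_j .
\end{equation}
We shall use that $2^{i-j}\le\gamma_j/\gamma_i$ for $i\le j$. If $q=1$,
iterating \eqref{eq:rec} gives
\[
|u_j|+\tfrac12|c_j|\le2^{-j}(5g_0+N)+\sum_{i=1}^j2^{i-j}e_i\le\gamma_jW,
\]
which suffices. If $q=2$, it gives
\begin{equation}\label{eq:cj}
|c_j|\le4^{-j}|c_0|+\sum_{i=1}^j4^{i-j}e_i\le\gamma_j^2W .
\end{equation}
Suppose $g_0\le\gamma_j^2W$. Since $g(x+h_j)\le2g_0+c_j$, both $g_0$ and
$g(x+h_j)$ are at most $3\gamma_j^2W$, and we are done. Otherwise, let $k$ be
the least index with $\gamma_k^2W<g_0$. Then $1\le k\le j$ and
$g_0\le4\gamma_k^2W$, so $|u_k|\le\frac32g_0\le3\gamma_k\sqrt{g_0W}$.
Iterating \eqref{eq:rec} from $k$, we obtain
\[
|u_j|\le2^{k-j}|u_k|+\tfrac14\sum_{k<i\le j}2^{i-j}e_i
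\le3\gamma_j\sqrt{g_0W}+\tfrac14\gamma_j\gamma_kW
\le\tfrac{13}4\gamma_j\sqrt{g_0W}.
\]
Moreover $|c_j|\le\gamma_j\sqrt{g_0W}$ by \eqref{eq:cj}. Thus
$|g(x+h_j)-g_0|\le4\gamma_j\sqrt{g_0W}$. Dividing by
$\sqrt{g(x+h_j)}+\sqrt{g_0}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The numbers $\gamma_j:=w(2^{-j}r)/w(r)$ satisfy the hypothesis of Lemma
\ref{lem:scales}. Put $E_h(x):=\int_\Theta G_h[\ft](x)\,\pi(\ud\theta)$.
Integrating the $q$-th power of the inequality in that lemma gives, for all
$x$, $h$ and $j$,
\begin{equation}\label{eq:U}
\|U(x+2^{-j}h)-U(x)\|\le4\gamma_j\big(5\rho(x)+E_h(x)\big)^{1/q}.
\end{equation}
For an integer $n\ge1$, $\Delta^3_{nh}g$ is a sum of $n^3$ translates of
$\Delta_h^3g$. Hence $\omega_p(\mu t)\le(1+\mu)^3\omega_p(t)$ for $\mu\ge0$.
Minkowski's inequality and Lemma \ref{lem:key} now yield
\begin{equation}\label{eq:Eh}
\|E_h\|_p\le C(1+|h|/r)^3\,\Psi(r)\le C(1+|h|/r)^3\,\tau .
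\end{equation}

Since $\ud_q\le2$, only pairs with $0<\kappa|x-y|\le r$ need attention. For
such a pair, choose $j\ge0$ with $2^{-j-1}r<\kappa|x-y|\le2^{-j}r$. Then
$\gamma_j\le2w(\kappa|x-y|)/w(r)$. By Proposition \ref{prop:metric}, it is
enough to find one function $E$, with $\|E\|_p\le C\tau$, such that all these
pairs satisfy \eqref{eq:twopoint} with $a=5$ and $t=12\gamma_j$.

If $p=\infty$, apply \eqref{eq:U} with $h=2^j(y-x)$. As $|h|\le r$,
\eqref{eq:Eh} shows that a constant $E\equiv C\tau$ works.

If $p<\infty$, let $Z$ be a standard Gaussian vector in $\R^d$, and set
\[
H:=\frac{rZ}{\sqrt{d+p}},\qquad E(x):=\big(\EE\,[E_H(x)^p]\big)^{1/p}.
\]
The identity $\EE|Z|^{2m}=d(d+2)\cdots(d+2m-2)$, with $3p\le2m<3p+2$, shows
that $(\EE|Z|^{3p})^{1/(3p)}\le\sqrt{d+3p}$. By \eqref{eq:Eh} and Tonelli's
theorem, $\|E\|_p\le C(1+\sqrt3)^3\tau$.

Let $\varphi_x$ and $\varphi_y$ be the densities of $x+2^{-j}H$ and
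$y+2^{-j}H$. Their covariance is $\sigma^2I$ with $\sigma=2^{-j}r/\sqrt{d+p}$,
and the choice of $j$ gives $|x-y|\le\sqrt p\,\sigma$. By the Cauchy--Schwarz
inequality,
\[
\int\min(\varphi_x,\varphi_y)\ge\frac12\Big(\int\sqrt{\varphi_x\varphi_y}\Big)^2
=\frac12e^{-|x-y|^2/(4\sigma^2)}\ge\frac12e^{-p/4}\ge3^{-pq}.
\]
In the inequality $\|U(x)-U(y)\|\le\|U(z)-U(x)\|+\|U(z)-U(y)\|$, take
$L^{pq}$ norms in $z$ with respect to $\min(\varphi_x,\varphi_y)\,\ud z$. Using
\eqref{eq:U}, we get
\[
\tfrac13\|U(x)-U(y)\|
\le\sum_{v\in\{x,y\}}\big(\EE\|U(v+2^{-j}H)-U(v)\|^{pq}\big)^{\frac1{pq}}
\le4\gamma_j\sum_{v\in\{x,y\}}\big(5\rho(v)+E(v)\big)^{\frac1q},
\]
as required.
\end{proof}

For power moduli we obtain \eqref{eq:intro} and its Hellinger version. Write
$s_*:=2+1/p$.

\begin{corollary}\label{cor:power}
Let $0<\alpha\le1$, $q\alpha<s\le3$ and $A>0$. Suppose that
$\omega_p(t)\le At^s$ for all $t>0$.
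\begin{itemize}
\item[(i)] If $s<s_*$ or $(p,s)=(1,3)$, then on some admissible set
\[
\ud_q(\pi_x,\pi_y)\le C_{s,p,q,\alpha}\,(A/\tau)^{\alpha/s}\,(\kappa|x-y|)^\alpha .
\]
\item[(ii)] If $s>s_*$ and also $\omega_p\le A$, the same holds with
$(A/\tau)^{\alpha/s_*}$ in place of $(A/\tau)^{\alpha/s}$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $w(t)=t^\alpha$. In case (i), summing geometric series gives
$\Psi(r)\le C_{s,p,q,\alpha}Ar^s$. In case (ii), since $q\alpha\le s_*$,
\[
\Psi(r)\le A\sum_{j\in\mathbb Z}2^{-js_*}\min\{(2^jr)^s,1\}\le C_{s,p}Ar^{s_*}.
\]
Choose $r$ so that the relevant bound equals $\tau$.
\end{proof}

Regularity may also be assumed only inside a domain. The Sobolev form of
\eqref{eq:DM}, given in \cite[Corollary 2.4]{DM1}, requires $d/p<s\le1$ and a
positive lower bound on the evidence, and it yields the exponent $s-d/p$. After
the removal of a set of small probability, neither requirement is needed and
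the loss $d/p$ disappears.

\begin{corollary}\label{cor:domain}
Let $D\subset\R^d$ be a bounded open set with Lipschitz boundary, and let
$0<\alpha\le1$ and $\alpha<s\le2$. Suppose that
$B:=\int_\Theta\|\ft\|_{W^{s,1}(D)}\,\pi(\ud\theta)<\infty$. Then there is
$D_\eps\subseteq D\cap\X_+$ with $P(D\setminus D_\eps)\le\eps$ on which
$\ud_{TV}(\pi_x,\pi_y)\le C_{D,s,\alpha}(B/\eps)^{\alpha/s}|x-y|^\alpha$.
\end{corollary}

\begin{proof}
Stein's linear extension operator \cite[Chapter VI, Theorem 5]{Ste} is bounded
from $W^{k,1}(D)$ to $W^{k,1}(\R^d)$ for every integer $k\ge0$. By real
interpolation it is bounded on $W^{s,1}$ too. So the extension $g_\theta$ of
$\ft|_D$ satisfies
$\|\Delta_h^2g_\theta\|_1\le C_{D,s}\|\ft\|_{W^{s,1}(D)}|h|^s$. The function
$\Delta_h^2|g_\theta|$ has integral zero, and it is at least
$-|\Delta_h^2g_\theta|$ by the triangle inequality (a discrete Kato
inequality). Therefore
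\[
\big\|\Delta_h^3|g_\theta|\big\|_1\le2\big\|\Delta_h^2|g_\theta|\big\|_1
\le4\|\Delta_h^2g_\theta\|_1 .
\]
The preceding proofs use that the densities are integrable, but not that their
mass is one. We may thus apply Corollary \ref{cor:power}, with $p=q=1$ and
$K=D\cap\X_+$, to a jointly measurable version of $|g_\theta|$ that equals $f$
on $D$.
\end{proof}

\section{Examples and applications}\label{sect:ex}

\subsection{Extremal models}

Part (a) below shows that Corollary \ref{cor:power}(i) is sharp up to a factor
independent of $d$, $A$, $\eps$ and $R(K)$. Part (b) shows that the restriction
on $(p,s)$ in (i) is necessary, and that the exponent in (ii) is optimal.

\begin{theorem}\label{thm:sharp}
Let $1\le p\le\infty$.

{\rm(a)} There is an absolute $\eps_0>0$ with the following property. Let
$d\ge1$, $0<s\le3$, $R>0$, $0<\eps\le\eps_0$, and let $A$ be sufficiently
large. Then there are a model of three densities in $C_c^\infty(\R^d)$, a prior
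and a compact set $K$, with $R(K)=R$ and $\omega_p(t)\le At^s$, such that every
admissible set contains points $x,y$ satisfying
\[
\ud_{TV}(\pi_x,\pi_y)=1,\qquad(A/\tau)^{1/s}\kappa|x-y|\le C_s .
\]

{\rm(b)} Let $d=1$ and $0<\alpha\le1$. There are a model of two densities in
$C_c^\infty(\R)$, a number $c>0$ and a family of triples $(\pi,K,\eps)$ with
$\tau\to0$, such that the $\alpha$-H\"older constant of the posterior in
$\ud_{TV}$ is at least $c\,\tau^{-\alpha/s_*}$ on every admissible set. If
$p>1$, the same holds with the bound $c\,(\tau^{-1}\log\frac1\tau)^{\alpha/s_*}$
for a model of two continuous, compactly supported densities satisfying
$\omega_p(t)\le C_pt^{s_*}$ under every prior.
\end{theorem}

\begin{proof}
(a) Fix $\psi\in C_c^\infty((0,3))$ with $0\le\psi\le1$ and $\psi=1$ on
$[1,2]$. The functions $g_i(x):=\psi(|x|^2-d-3i)$, $i=0,1$, have disjoint
supports in the ball $\mathcal B:=\{|x|^2\le d+6\}$, whose volume we call $v$.
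Let $K_0:=\{x:|x|^2-d\in[1,2]\cup[4,5]\}$. This set is partitioned into the
pairs $\{\sqrt t\,u,\sqrt{t+3}\,u\}$, with $|u|=1$ and $t\in[d+1,d+2]$. The
points of a pair are at distance at most $2/\sqrt d$. With respect to $\ud t$
times the uniform law of $u$, Lebesgue measure has density
\[
v\,\frac d{2t}\Big(\frac t{d+6}\Big)^{d/2}\ge c_0v\quad\text{for }d\le t\le d+6,
\qquad c_0:=\frac{e^{-3}}{14}.
\]
Hence a Borel subset of $K_0$ containing no pair misses volume at least $c_0v$.

Put $\mu:=\sqrt{\min(p,d)}$, so that $\kappa\mu\le\sqrt{2d}$. If $X$ is uniform
on $\mathcal B$ and $|u|=1$, then $|X\cdot u|\le\sqrt{7d}$ and
\[
\EE(X\cdot u)^{2m}=(d+6)^m\prod_{k=1}^m\frac{2k-1}{d+2k}\le(5m)^m .
\]
So the $L^{3p}$ norm of $X\cdot u$ is at most $C\mu$. Since
$\partial_u^3g_i=8(x\cdot u)^3\psi'''+12(x\cdot u)\psi''$, we obtain
\begin{equation}\label{eq:shell}
\|g_i\|_p\le v^{1/p},\qquad\|\partial_u^3g_i\|_p\le C\mu^3v^{1/p}.
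\end{equation}

Let $\eps_0:=c_0/8$. For small $\ell>0$, choose an integer $J\ge1$ with
$2\eps\le c_0JRv\ell^d\le4\eps$, and disjoint balls $x_k+\ell\mathcal B$,
$1\le k\le J$. On $\Theta=\{0,1,2\}$, prescribe
\[
\pi(\{i\})\,f(x\,|\,i):=R\sum_{k=1}^Jg_i\Big(\frac{x-x_k}\ell\Big),\qquad i=0,1.
\]
These two functions have total mass at most $JRv\ell^d\le1/2$. By
\eqref{eq:shell}, their contribution to $\omega_p(t)$ is at most
\[
CR\,(Jv\ell^d)^{1/p}\min(1,\mu t/\ell)^3\le C\tau(\mu t/\ell)^s .
\]
Give the remaining prior mass to a density $f(\cdot\,|\,2)\in C_c^\infty$
supported away from the balls, dilated so much that it contributes at most
$\tau(\mu t/\ell)^s$. Then $\omega_p(t)\le C_1\tau(\mu t/\ell)^s$ with $C_1$
absolute. Take $\ell:=\mu(C_1\tau/A)^{1/s}$, which is small when $A$ is large.

On $K:=\bigcup_k(x_k+\ell K_0)$ we have $\rho=R$. A Borel subset of $K$
containing no rescaled pair misses probability at least
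$c_0JRv\ell^d>\eps$. So every admissible set contains such a pair $x,y$. The
corresponding posteriors are $\delta_0$ and $\delta_1$, and
$\kappa|x-y|\le2\kappa\ell/\sqrt d\le3(C_1\tau/A)^{1/s}$.

(b) Fix $\chi\in C_c^\infty((-1,1))$ with $\chi\ge0$ and $\chi=1$ on
$[-\frac12,\frac12]$. Let $g(x):=x^2$ for the first assertion, and
$g(x):=x^2\log(1/|x|)$ for the second. Take $f(\cdot\,|\,0)\propto\chi$ and
$f(\cdot\,|\,1)\propto g\chi$. For small $\eta>0$, choose the prior for which
the joint densities are $c_\eta g(\eta)\chi$ and $c_\eta g\chi$. The
normalizing factor $c_\eta$ has a finite positive limit as $\eta\to0$.

Let $K:=[0,3\eta]$, so that $R(K)=c_\eta g(\eta)$, and let
$\eps:=\eta R(K)/2$. On $K$ we have $\pi_x(\{1\})=g(x)/(g(x)+g(\eta))$. This is
at most $1/2$ on $[0,\eta]$ and, for small $\eta$, at least $3/4$ on
$[2\eta,3\eta]$. Both intervals have probability at least $2\eps$, so every
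admissible set meets both. The H\"older constant is therefore at least
$\frac14(3\eta)^{-\alpha}$. Since $\tau\asymp g(\eta)\eta^{1/p}$, both lower
bounds follow.

It remains to bound the differences of $F:=\chi\,x^2\log(1/|x|)$. Let
$0<|h|\le1/18$. As $|F'''(x)|\le C/|x|$, we have
$|\Delta_h^3F(x)|\le C|h|^3/|x|$ for $|x|\ge6|h|$. On $[-9|h|,9|h|]$, $F$
differs from $x^2\log(|h|/|x|)=O(h^2)$ by a quadratic polynomial, so
$|\Delta_h^3F(x)|\le Ch^2$ for $|x|\le6|h|$. For $p>1$, these bounds give
$\|\Delta_h^3F\|_p\le C_p|h|^{s_*}$. For $|h|>1/18$, use
$\|\Delta_h^3F\|_p\le8\|F\|_p$.
\end{proof}

\subsection{Inverse problems and infinite mixtures}

Let $k$ be a bounded probability density on $\R^d$, and let
$f(x\,|\,\theta)=\int k(x-z)\,\nu_\theta(\ud z)$ for a probability kernel
$\nu$. The choice $\nu_\theta=\delta_{\mathcal G(\theta)}$ describes an inverse
problem with forward map $\mathcal G$ and additive noise. The choice
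$\nu_\theta=\theta$ gives the infinite mixture model. In all cases
$\omega_p(t)\le\sup_{|h|\le t}\|\Delta_h^3k\|_p$. If $k\in W^{3,1}(\R^d)$,
Corollary \ref{cor:power}(i) thus provides a set of probability at least
$1-\eps$ on which
\[
\ud_2(\pi_x,\pi_y)\le C\sqrt d\;\eps^{-1/3}
\sup_{|u|=1}\|\partial_u^3k\|_1^{1/3}\;|x-y| .
\]
The set depends on $\pi$ and $\nu$, but the constant does not. In particular,
$\mathcal G$ need only be measurable, and the prior need not have any moments.

If $k$ has three bounded derivatives, part (ii) with $p=\infty$ gives the
Hellinger--Lipschitz constant $C_kR(K)^{-1/2}$ on all of $K$. If $k$ merely has
bounded variation, as for uniform noise on a cube, part (i) with $p=q=s=1$
gives the $\alpha$-H\"older constant $C_{k,\alpha}\,\eps^{-\alpha}$ for every
$\alpha<1$. Special kernels can behave better than these general bounds: for
Gaussian noise, the posterior variance is at most logarithmic in $1/\rho$
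\cite{JZ}.

\subsection{Models for $n$ exchangeable observations}

Let $f(x\,|\,\theta)=\prod_{i=1}^n\tilde f(x_i\,|\,\theta)$ on $\R^n$, where
$\tilde f(\cdot\,|\,\theta)\in W^{3,1}(\R)$. Denote by $\mathfrak e^x$ the
empirical measure of $x$, and by $\mathcal W_2$ the quadratic Wasserstein
distance.

\begin{corollary}
Suppose that
$B:=\int_\Theta\|\tilde f'''(\cdot\,|\,\theta)\|_1\,\pi(\ud\theta)<\infty$. For
all $n$ and $\eps$, there is a permutation invariant set of probability at
least $1-\eps$ on which
\[
\ud_2(\pi_x,\pi_y)\le C\,n\,(B/\eps)^{1/3}\,
\mathcal W_2(\mathfrak e^x,\mathfrak e^y).
\]
\end{corollary}

\begin{proof}
Fix $\theta$. Let $g$ be the $C^2$ representative of
$\tilde f(\cdot\,|\,\theta)$, and put $\beta:=\|g'''\|_1^{1/3}>0$. Apply Lemma
\ref{lem:scales} with $q=2$, $\gamma_j=2^{-j}$ and $h=1/\beta$. By Lemma
\ref{lem:key}, $\int(5g+G_hg)\le11$. Letting $j\to\infty$ in Lemma
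\ref{lem:scales} and in \eqref{eq:cj}, we find (compare \cite{Bo})
\[
I:=\int_{\{g>0\}}(g')^2/g\le C\beta^2,\qquad\|g''\|_1\le C\beta^2 .
\]
Let $\xi_i,\eta_i,\zeta_i$ be the values at $x_i$ of $g'/g$, $g''/g$, $g'''/g$.
The three derivatives vanish a.e.\ on $\{g=0\}$. Hence, for $|u|=1$, almost
everywhere
\[
\partial_u^3f=f\cdot\Big(\sum_iu_i^3\zeta_i
+3\sum_iu_i^2\eta_i\sum_{j\ne i}u_j\xi_j
+6\sum_{i<j<k}u_iu_ju_k\,\xi_i\xi_j\xi_k\Big).
\]
Under $\ft$ the coordinates are independent, and each $\xi_i$ has mean zero and
variance $I$. By orthogonality,
\[
\|\partial_u^3\ft\|_1\le\beta^3+3\|g''\|_1\sqrt I+\sqrt6\,I^{3/2}\le C\beta^3 .
\]
So $\omega_1(t)\le CBt^3$, uniformly in $n$. Corollary \ref{cor:power}(i) gives
the Lipschitz constant $C\sqrt n\,(B/\eps)^{1/3}$ on an admissible subset of
$K=\X_+$. The set constructed in the proof of Theorem \ref{thm:main} is
permutation invariant, because $f$ and the law of $H$ are. Finally, the minimum
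of $|x-y|$ over permutations of $y$ equals
$\sqrt n\,\mathcal W_2(\mathfrak e^x,\mathfrak e^y)$.
\end{proof}

By contrast, the constant in \eqref{eq:DM} can grow faster than any power of
$n$. Take $N(\theta,1)$ observations, a standard normal prior, $w(t)=t$ and any
$K$ with $P(K)\ge1/2$. By Markov's inequality, $K\cap\{|x|^2\le8n\}$ has
probability at least $1/4$. Up to an additive constant, $-2\log\rho$ has the
law $\chi^2_n$ under $P$, whose density is $O(n^{-1/2})$ for $n\ge2$. That
intersection therefore contains $x,y$ with $\rho(x)\ge e^{c\sqrt n}\rho(y)$,
where $c>0$ is absolute. Consequently,
\[
\frac{A_w(K)}{R(K)}\ge\frac{\rho(x)-\rho(y)}{\rho(y)\,|x-y|}
\ge\frac{e^{c\sqrt n}-1}{2\sqrt{8n}} .
\]

\end{document}
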